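# The prior knowledge needed for finite-gain online control of unknown switched linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact data, a linear system that switches slowly among unknown modes can be stabilized online. We determine what must be known in advance when the data are noisy and the closed loop must have a finite gain from the noise. The modes are discrete-time, controllable, observable and of known order, and the controller is a deterministic output feedback. A set of such plants, bounded or not, admits one controller with a finite, plant-dependent gain on every member if and only if there is $R\ge1$ such that no member has a transfer function of norm below $1/R$ on a whole circle $|z|=r$ with $R\le r<\rho(A)$. In particular, a bound on the spectral radius $\rho(A)$ suffices, and it is necessary if the input matrix can be scaled down arbitrarily. Under the same condition, one controller handles unobserved switching among any finitely many members. The dwell time it requires is logarithmic in their spectral radii and in the inverses of their margins of minimality. A two-state example shows that no finite-gain controller avoids the second logarithm. If only the dimensions are known, finite gain is impossible, but an explicit controller achieves input-to-state stability with a gain of order $s(1+|\ln s|)$ under sufficiently slow switching.

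## 1 Introduction

Data-driven control replaces knowledge of a plant by measurements. For linear time-invariant systems, the lemma of Willems *et al.* [2] shows that one sufficiently rich experiment describes all trajectories, and controllers can be computed from that experiment [3]. When the dynamics change, old experiments lose their value, and the data must be renewed while the loop is running.

Switched linear systems with unknown modes and an unobserved switching signal are a basic model of this situation. Rotulo, De Persis and Tesi [1] solve a semidefinite program on a moving window of input-state data and add a small probing term to the input. They prove exponential stability for controllable modes and slow switching. Their design uses no known set of candidate models, but it needs exact data, and they leave noise as an open problem.

Later work admits noise in exchange for more information. Liu *et al.* [4] obtain practical stability under a known and sufficiently small disturbance bound. Eising *et al.* [5] use data recorded beforehand from every mode. Yu, Gupta and Wierman [6] use a disturbance bound and a known polytope of stabilizable models. These results do not say which information is needed.

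The same question arises in adaptive control. Without noise, very little prior knowledge is required [7]. Finite gain, which is the property used in small-gain arguments for robustness, has been obtained for bounded parametric uncertainty [8, 9, 11]. The closest guarantees to ours are the convolution bounds of Miller [9] for a known compact convex parameter set. Such bounds also give tolerance to time variation [10]. Designs for unbounded uncertainty cover special structures, such as minimum-phase or fully actuated plants, and give nonlinear gain functions or other bounds [12, 13]. For first-order plants, the best gain that is *uniform* over the uncertainty set diverges as the set grows [14, 15]; see also [12] on the price of universality. This leaves open which sets admit a finite gain that may depend on the plant.

*Our contribution*

We answer this question for multivariable controllable and observable plants of known order, under deterministic output feedback with process and measurement noise.

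(i) *An exact criterion.* A frequency-domain condition on circles inside the spectral radius is necessary and sufficient for one controller to have finite gain on every plant of an arbitrary set (Theorem 3). It holds whenever the spectral radii are bounded. No bound on the noise, on the system matrices or on the distance from uncontrollability is needed.

(ii) *Switching.* Under that condition, the state is bounded linearly by the recent noise for every finite set of modes, provided the dwell time exceeds an explicit value (Theorem 1). This value grows logarithmically as a mode approaches loss of minimality. For finite-gain controllers such growth is unavoidable, already with two states (Theorem 4).

(iii) *No prior bounds.* When only the dimensions are known, an explicit controller gives input-to-state stability with a gain that is linear up to a logarithm, under sufficiently slow switching (Theorem 2). This covers the plants of [1] with noise of any size. By (i), the gain cannot be made linear.

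Several tools are borrowed: subspace identification [16], inputs scaled to the observed signals [1, 11], zooming [17], constraint tightening over a variable horizon [18], and the argument behind the instability circle criterion [19]. The main new step is Lemma 3. It turns the frequency-domain condition into a trajectory that reaches the origin with inputs that never exceed a fixed multiple of the signals already seen. A related question, without a bound on that multiple, is studied in [20].

Section 2 states the problem, Section 3 presents the controllers, and Section 4 proves stability. Section 5 proves the converse results. Examples and conclusions follow in Sections 6 and 7.

## 2 Preliminaries and problem statement

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\rho(\cdot)$ for the spectral radius, $s_i(\cdot)$ for the $i$-th largest singular value, and $\dagger$ for the pseudoinverse. We set $\log_2^+t=\max\{0,\log_2t\}$. Intervals of time contain only integers.

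The block Hankel matrix with $q$ block rows built from a finite sequence $z$ is $H_q(z)$. The sequence is *persistently exciting of order $q$* if $H_q(z)$ has full row rank.

A plant is a real triple $P=(A,B,C)$ with $n$ states, $m$ inputs and $p$ outputs. We put
$$
G(z)=C(zI-A)^{-1}B,\qquad \mathcal C=[\,B\ \ AB\ \cdots\ A^{n-1}B\,],
$$
and denote by $\mathcal O$ the observability matrix with $n$ block rows. The plant is *minimal* if it is controllable and observable. Equivalently, its *margin of minimality*
$$
h(P):=s_n(\mathcal O\mathcal C)
$$
is positive.

### 2.2 Estimation and deadbeat control from data

A *block* consists of
$$
N:=(2n+1)(n+m+1)
$$
consecutive samples. We measure the excitation of an input sequence by $\mu(u):=s_{m(2n+1)}(H_{2n+1}(u))$.

From a block $u(k),y(k)$, $k\in[0,N-1]$, we compute an *estimate* $(\hat P,\hat x)$ as in [16]. Put $U=H_{n+1}(u)$, $Y=H_{n+1}(y)$ and $\Pi=I-U^\dagger U$. Let the columns of $V$ be $n$ leading left singular vectors of $Y\Pi$. Let $V_\uparrow$ and $V_\downarrow$ be $V$ without its last and its first $p$ rows, respectively. Then $\hat C$ consists of the first $p$ rows of $V$, and $\hat A=V_\uparrow^\dagger V_\downarrow$. The matrix $\hat B$ and an initial state are fitted to $y$ by linear least squares. Finally, $\hat x$ is the state of the fitted model at time $N$. Ties are broken by any fixed rule.

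**Lemma 1.** *Let $P$ be minimal and $K\ge1$. There are $c,\omega_0>0$ with the following property. Suppose that $P$ generates a block with $\|x(0)\|\le K$, $\|u(k)\|\le K$ and $\mu(u)\ge1/K$, under process and measurement noise bounded by $\omega\le\omega_0$. Then, in suitable state coordinates for the estimate,*
$$
\|\hat P-P\|+\|\hat x-x(N)\|\le c\,\omega .
$$

**Proof.** See the Appendix. ∎

The vector $-\mathcal C^\dagger A^nx$ lists, in reverse order, the $n$ inputs of least total norm that steer $x$ to zero. The next lemma bounds the cost of undoing an earlier input in terms of the spectral radius alone.

**Lemma 2.** *If $(A,B)$ is controllable, then $\|\mathcal C^\dagger A^tB\|\le(1+2\rho(A))^t$ for all $t\ge0$.*

**Proof.** See the Appendix. ∎

### 2.3 Problem formulation

The system to be controlled is
$$
x(k+1)=A_{\sigma(k)}x(k)+B_{\sigma(k)}u(k)+w(k),\qquad y(k)=C_{\sigma(k)}x(k)+v(k). \tag{1}
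$$
The switching signal $\sigma$ selects one of finitely many modes $P_i=(A_i,B_i,C_i)$. It has *dwell time at least $\tau$* if any two switching instants are at least $\tau$ steps apart. The noise $d=(w,v)$ is an arbitrary sequence.

**Assumption 1.** Every mode is minimal, and $n,m,p$ are known.

The setting of [1] is $C_i=I$ and $d=0$. A *controller* is any deterministic rule that computes $u(k)$ from $y(0),\dots,y(k)$. It may be nonlinear and time-varying and may have unlimited memory.

**Definition 1.** A controller has *finite gain on $P$* if there is $\gamma$ such that, when $P$ is the only mode, every $x(0)$ admits a constant $b$ with
$$
\sup_k\big(\|x(k)\|+\|u(k)\|\big)\le b+\gamma\sup_k\|d(k)\| \tag{2}
$$
for all bounded $d$.

Our converse results use only this weak property. Our designs achieve the stronger bound
$$
\|x(k)\|+\|u(k)\|\le\gamma D_\tau(k)\qquad\text{for all }k\ge0, \tag{3}
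$$
where
$$
D_\tau(k):=\mathbf 1_{\{k<2\tau\}}\|x(0)\|+\max_{\max\{0,k-2\tau\}\le i\le k}\|d(i)\|.
$$
Bound (3) implies exponential decay at every rate when $d=0$, and a finite $\ell_q$ gain for every $1\le q\le\infty$.

**Problem 1.** Characterize the sets $\mathcal P$ of minimal plants for which one controller has finite gain on every member. For such a set, design one controller that guarantees (3) for every finite collection of modes from $\mathcal P$ under slow switching, without knowing the modes, the switching signal or a noise bound.

## 3 Online data-driven control

The answer is expressed through the following sets.

**Definition 2.** For $R\ge1$, let $\mathcal S_R$ be the set of minimal plants such that
$$
\sup_{|z|=r}\|G(z)\|\ge\frac1R\qquad\text{for every real $r$ with }R\le r<\rho(A). \tag{4}
$$
The supremum is infinite if the circle contains a pole.

Condition (4) is vacuous when $\rho(A)\le R$. For more unstable plants, it says that an input growing at the rate $r$ can produce an output of comparable size.

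Noise can imitate any measurements. A finite-gain controller therefore cannot apply an input much larger than all the signals it has seen, even if its estimate calls for one (Lemma 5). It has to build large inputs gradually. It must also keep testing its estimate while doing so. The next definition combines these two requirements.

**Definition 3.** Let $P$ be any plant, $x$ a state and $\ell>0$. For an input on $[0,(j+1)N-1]$, with $j\ge0$, consider the noise-free response from $x(0)=x$ and its *level*
$$
\ell(k)=\max\{\ell,\ \|y(0)\|,\dots,\|y(k)\|,\ \|u(0)\|,\dots,\|u(k-1)\|\}.
$$
The input is a *$(j,\kappa)$-plan* for $(P,x,\ell)$ if

- (P1) $\|u(k)\|\le\kappa\,\ell(k)$ for all $k$;
- (P2) $\kappa\,\mu\big(u(iN),\dots,u(iN+N-1)\big)\ge\ell(iN)$ for $0\le i<j$;
- (P3) $x((j+1)N)=0$.

A plan thus consists of $j$ exciting blocks and one block that ends at the origin. Plans do not depend on the state coordinates. They remain plans when $\kappa$ is increased, and when $x$, $\ell$ and the input are multiplied by the same positive number.

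Fix an $N$-periodic sequence $e(k)\in\mathbb R^m$ with
$$
\max_k\|e(k)\|=1,\qquad \theta:=\mu\big(e(2n),\dots,e(N-1)\big)>0 .
$$
It exists because $N-2n\ge(m+1)(2n+1)-1$.

**Lemma 3.** *For every $R\ge1$ there is $\bar\kappa\ge\max\{1,1/\theta\}$, depending only on $n,m,p,R$ and $e$, such that every triple $(P,x,\ell)$ with $P\in\mathcal S_R$ and $\ell>0$ has a $(j(P),\bar\kappa)$-plan, where*
$$
j(P):=\left\lceil\frac{3n+4n\log_2(1+2\rho(A))+\log_2^+(1/h(P))}{N}\right\rceil. \tag{5}
$$

**Proof.** See the Appendix. ∎

The length of the plan depends on the plant, but $\bar\kappa$ is the same on the whole noncompact set $\mathcal S_R$. Plans also survive small errors.

**Lemma 4.** *Let $P$ be minimal and $K\ge1$. There are $c,\eta_0>0$ with the following property. Suppose that $(P',x',\ell')$ has a $(j,\kappa)$-plan, with $j\le K$, $\|x'\|\le K$, $1\le\kappa\le K$ and $1\le\ell'\le K$. Suppose that $P'$ and $P''$ are within $\eta\le\eta_0$ of $P$, and that $(x'',\ell'')$ is within $\eta$ of $(x',\ell')$. Then $(P'',x'',\ell'')$ has a $(j,\kappa+c\eta)$-plan.*

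**Proof.** See the Appendix. ∎

To absorb these errors we allow shorter plans a larger constant:
$$
\kappa_j:=\bar\kappa\Big(1+\frac1{j+1}\Big),\qquad \bar\kappa<\kappa_{j+1}<\kappa_j\le2\bar\kappa .
$$

The controller works in *episodes*, the first of which begins at time $0$. Its level $\ell(k)$ is the largest norm among the outputs up to time $k$ and the inputs before time $k$ in the current episode. When an episode begins at time $k$, all earlier data are erased and $\ell(k)=\|y(k)\|$. In each step below, $k$ is the time at which that step is entered.

**Controller A.**

1. Apply $u=0$ for $n$ steps.
2. Apply the block $\ell(k)e(0),\dots,\ell(k)e(N-1)$.
3. Compute $(\hat P,\hat x)$ from the block just completed. Find the least $j$ for which $(\hat P,\hat x,\ell(k))$ has a $(j,\kappa_j)$-plan, and select such a plan. If $\ell(k)=0$ or no such $j$ exists, begin a new episode.
4. Apply the first $N$ inputs of the plan. If the input due at some time $t$ has norm above $3\bar\kappa\ell(t)$, discard it and begin a new episode at $t$. If the block is completed, go to step 3 when $j\ge1$, and begin a new episode when $j=0$.

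**Remark 1** (Implementation). Controller A stores only a counter, the level, one block of data and one block of planned inputs with a flag for $j=0$. Step 3, however, is a nonconvex search, and we make no claim that it is efficient. The following variant needs only singular value decompositions and least squares.

Put $\bar R=1+2R$, $\Lambda=2\bar R^N$ and $g_0=2N\bar R^{N+n}+1$. Let $g:(0,\infty)\to[g_0,\infty)$ be a threshold function.

**Controller B.**

1. Apply $u=0$ for $n$ steps.
2. Apply the block $\Lambda\ell(k)e(0),\dots,\Lambda\ell(k)e(N-1)$.
3. If $\ell(k)=0$, begin a new episode. Otherwise compute $(\hat P,\hat x)$ from the last block, and put $\nu=-\hat{\mathcal C}^\dagger\hat A^n\hat x$. If $\|\nu\|\le g(\ell(k))\ell(k)$, apply the $n$ deadbeat inputs listed in $\nu$ and then begin a new episode. If not, go to step 2.

## 4 Stability analysis

We measure the size of the closed loop by
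$$
\xi(k):=\|x(k)\|+\ell(k),
$$
where the level is taken after any restart at time $k$. The analysis has two parts. First, a long enough interval without switching brings $\xi$ down to the size of the noise, whatever happened earlier. Second, $\xi$ cannot grow quickly between such intervals, even when the estimate is meaningless.

**Theorem 1.** *Let $R\ge1$ and apply Controller A to (1), with any finite set of modes $P_i\in\mathcal S_R$. Put*
$$
\tau:=\Big\lceil\max_i\Big(6N+4n\log_2(1+2\rho(A_i))+\log_2^+\frac1{h(P_i)}\Big)\Big\rceil. \tag{6}
$$
*There is $\gamma$, depending on the modes, such that (3) holds for every $x(0)$, every $d$ and every switching signal with dwell time at least $\tau$.*

**Proof.** The controller always satisfies $\|u(k)\|\le3\bar\kappa\ell(k)$. Hence, for a constant $\Gamma\ge1$ depending on the modes,
$$
\|u(k)\|\le\Gamma\xi(k),\qquad \xi(k+1)\le\Gamma\big(\xi(k)+\|d(k)\|+\|d(k+1)\|\big). \tag{7}
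$$
The second bound also holds for the level just before a restart.

*Claim.* Suppose that the mode equals $P\in\mathcal S_R$ on $[k_0,k_0+T]$, where $T=2n+(j(P)+4)N$, and that $\|d(k)\|\le\omega$ there. Then $\xi(k)=O(\omega)$ at some time $k$ in this interval.

Here and in the proof of the claim, constants depend only on $P$ and the design.

We first locate a useful block. Call a block *exciting* if it comes from step 2, or if it is completed in step 4 with $j\ge1$. An exciting block starts at some $k_1\in[k_0+n,k_0+2n+2N]$. Indeed, any block in progress at time $k_0+n$ ends within $N$ steps. If another block of step 4 follows, it is exciting or it ends the episode within $N$ steps. Every episode reaches step 2 after $n$ steps.

By (P2), or by the choice of $e$, the input of this block satisfies $\mu\ge\ell(k_1)/(2\bar\kappa)$. This is true even if the block was planned from a wrong estimate.

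The $n$ samples before $k_1$ belong to the same episode and were generated by $P$. Observability therefore gives
$$
\|x(k_1)\|=O(\ell(k_1)+\omega). \tag{8}
$$
Let $\omega_1>0$ be a small constant. If $\omega\ge\omega_1\ell(k_1)$, the claim holds at $k_1$. Otherwise we divide all signals by $\ell(k_1)$, so that $\ell(k_1)=1$ and $\omega<\omega_1$. By (7) for the mode $P$, all signals in the next $j(P)+2$ blocks are bounded by a constant. The level stays at least $1$ until the episode ends. Lemma 1 thus applies after each exciting block of the episode in this period, and we write each estimate in the coordinates that it provides.

At time $k_1+N$, the true plant, state and level have a $(j(P),\bar\kappa)$-plan by Lemma 3. By Lemmas 1 and 4, the estimate has a $(j(P),\bar\kappa+O(\omega))$-plan. For small $\omega_1$ this is a $(j(P),\kappa_{j(P)})$-plan. So the controller selects an index $j\le j(P)$.

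Now suppose that it has selected a $(j,\kappa_j)$-plan with $j\le j(P)$, from an estimate with error $O(\omega)$. By (P1), the planned inputs are bounded by a constant. During the next block, the predicted and actual states and levels therefore differ by $O(\omega)$. The input due at time $t$ has norm at most $2\bar\kappa(\ell(t)+O(\omega))\le3\bar\kappa\ell(t)$, so the block is completed. There are two cases.

- If $j=0$, the state at the end of the block is $O(\omega)$. The restart sets the level to $\|y\|=O(\omega)$, and the claim follows.
- If $j\ge1$, the block is exciting, and the new estimate again has error $O(\omega)$. The rest of the old plan is a $(j-1,\kappa_j)$-plan for the old model with its predicted state and level. By Lemma 4, the new estimate with the actual level has a $(j-1,\kappa_j+O(\omega))$-plan. For small $\omega_1$ this constant is below $\kappa_{j-1}$. The next selected index is therefore at most $j-1$.

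Only finitely many conditions have been imposed on $\omega_1$. The index decreases after every block, so a block with $j=0$ is completed by time $k_1+(j(P)+2)N\le k_0+T$. This proves the claim.

Since $N\ge5n+1$, (5) and (6) give $T+1\le\tau$ for every mode. For $k\ge2\tau$, the interval $[k-2\tau,k]$ contains $\tau$ consecutive instants with the same mode. By the claim, $\xi$ is at most a constant times $D_\tau(k)$ at one of them. At most $2\tau$ applications of (7) then give (3). For $k<2\tau$, we apply (7) from time $0$, where $\ell(0)=\|y(0)\|$. ∎

**Theorem 2.** *Apply Controller B to (1), with any finite set of minimal modes. In each of the following cases there are $\tau$ and $\gamma$, depending on the modes, such that the stated bound holds for every $x(0)$, every $d$ and every switching signal with dwell time at least $\tau$.*

*(i) If $g\equiv g_0$ and $\rho(A_i)\le R$ for all $i$, then (3) holds.*

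*(ii) If $g(s)=g_0+\ln(1+|\ln s|)$, then, with no restriction on the spectral radii,*
$$
\|x(k)\|+\|u(k)\|\le\gamma\,\psi(D_\tau(k)),\qquad \psi(s):=s(1+|\ln s|),\quad\psi(0):=0 .
$$

The function $\psi$ is continuous, increasing and unbounded, so (ii) gives input-to-state stability. In (ii) one may take $R=1$, and the controller then uses only $n,m,p$.

**Proof.** We first prove the claim from the previous proof, for some $T$ depending on $P$ and the design. A block of step 2 starts at some $k_1\in[k_0+n,k_0+3n+N]$. By (8), we may assume $\omega<\omega_1\ell(k_1)$.

While the test in step 3 fails, further blocks start at $k_i=k_1+(i-1)N$. The levels $\ell_i=\ell(k_i)$ satisfy $\ell_{i+1}\ge\Lambda\ell_i$, and (8) holds at each $k_i$. Applying Lemma 1 to block $i$ divided by $\ell_i$ gives
$$
\nu=-\mathcal C^\dagger A^nx(k_{i+1})+O(\omega),\qquad \|x(k_{i+1})\|=O(\ell_i), \tag{9}
$$
with constants independent of $i$. If the test succeeds, then $\xi=O(\omega)$ at the restart $n$ steps later. It remains to bound the number of failures.

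In case (i), expand $x(k_{i+1})$ from time $k_1$. The inputs of block $t\le i$ have norm at most $\Lambda^{t-i}\ell_{i+1}$. By Lemma 2, their total contribution to $\|\nu\|$ is at most
$$
\sum_{t=1}^iN\bar R^{\,n+(i-t+1)N}\Lambda^{t-i}\ell_{i+1}\le(g_0-1)\ell_{i+1}.
$$
Since $\|A^t\|=O(\bar R^t)$, the state $x(k_1)$, the noise and the error in (9) together contribute $O(\bar R^{iN}\ell_1)=O(2^{-i}\ell_{i+1})$. The test therefore succeeds after a bounded number of blocks.

In case (ii), (9) gives $\|\nu\|\le K\ell_{i+1}$ for a constant $K$. A failure requires $g(\ell_{i+1})<K$, which confines $\ell_{i+1}$ to a fixed compact subset of $(0,\infty)$. The level at least doubles in each block, so the number of failures is again bounded.

In case (i), (7) holds and the proof ends as before. In case (ii), the function $\phi(s)=sg(s)$, with $\phi(0)=0$, is increasing. While $\|d\|\le\omega$, (7) is replaced by
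$$
\|u(k)\|\le\Gamma\phi(\xi(k)),\qquad \xi(k+1)\le\Gamma\phi(\max\{\xi(k),\omega\}).
$$
We have $g(\Gamma\phi(s))=O(g(s))$ uniformly in $s>0$. For fixed $t$, the $t$-fold iterate of $\Gamma\phi$ is therefore $O(sg(s)^t)=O(\psi(s))$. Taking $t\le2\tau+1$, and using $\psi(cs)=O(\psi(s))$ for fixed $c$, completes the proof. ∎

## 5 Necessary conditions

The converse results rest on one consequence of finite gain.

**Lemma 5.** *If a controller has finite gain on some plant, then there are $b\ge0$ and $\gamma_0\ge1$ such that, for every sequence of measurements and every $k$,*
$$
\|u(k)\|\le b+\gamma_0\max\{\|y(0)\|,\dots,\|y(k)\|,\|u(0)\|,\dots,\|u(k-1)\|\}. \tag{10}
$$

**Proof.** See the Appendix. ∎

We can now solve Problem 1.

**Theorem 3.** *Let $\mathcal P$ be a nonempty set of minimal plants with dimensions $n,m,p$. The following are equivalent.*

*(a) One controller has finite gain on every plant in $\mathcal P$.*

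*(b) $\mathcal P\subseteq\mathcal S_R$ for some $R\ge1$.*

*(c) One controller has the following property: for every finite set of modes from $\mathcal P$, there are $\tau$ and $\gamma$ such that (3) holds whenever the dwell time is at least $\tau$.*

*Moreover, if a controller has finite gain on even one plant, there is $R$ such that every minimal plant outside $\mathcal S_R$ has an unbounded noise-free closed-loop trajectory $(x,u)$.*

**Proof.** Theorem 1 gives (b)⇒(c), and taking a single mode gives (c)⇒(a). The last statement implies (a)⇒(b), so it remains to prove that statement.

Take $b,\gamma_0$ from Lemma 5 and put $R=6\gamma_0$. Let $P\notin\mathcal S_R$ be minimal. Then there is $r$ with $R\le r<\rho(A)$ such that $\|G(z)\|<1/R$ on $|z|=r$. By minimality, $A$ has no eigenvalue on this circle. Suppose that all noise-free closed-loop trajectories of $P$ are bounded.

Let $E\ne\{0\}$ be the real invariant subspace of $A$ belonging to the eigenvalues of modulus above $r$, and take $x(0)\in E$. Extend the closed-loop trajectory to $k<0$ by
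$$
u(k)=0,\qquad x(k)=(A|_E)^kx(0),\qquad y(k)=Cx(k).
$$
The plant equations then hold for all $k\in\mathbb Z$. The signals $x,u,y$ are finite in the norm
$$
\|f\|_r^2:=\sum_{k\in\mathbb Z}r^{-2k}\|f(k)\|^2 .
$$
Their two-sided $z$-transforms on $|z|=r$ satisfy $\hat y=G\hat u$. Parseval's identity gives
$$
\|y\|_r\le\|u\|_r/R. \tag{11}
$$

Now bound the maximum in (10) by a sum. A delay of $i$ steps multiplies $\|\cdot\|_r$ by $r^{-i}$, so
$$
\|u\|_r\le2b+\frac{\gamma_0r}{r-1}\|y\|_r+\frac{\gamma_0}{r-1}\|u\|_r .
$$
Since $r\ge6\gamma_0\ge6$, this yields $\|u\|_r\le\frac52b+\frac32\gamma_0\|y\|_r$. Together with (11), it gives $\|y\|_r\le b$.

On the other hand, $\|y\|_r\ge\|\mathcal O(A|_E)^{-n}x(0)\|$. By observability, this exceeds $b$ for a large enough $x(0)\in E$, a contradiction. ∎

**Corollary 1.** *Let $\mathcal P$ be as in Theorem 3, and suppose that $(A,B,C)\in\mathcal P$ implies $(A,\varepsilon B,C)\in\mathcal P$ for $0<\varepsilon\le1$. Then one controller has finite gain on every plant in $\mathcal P$ if and only if $\sup_{\mathcal P}\rho(A)<\infty$. In particular, no controller has finite gain on all minimal plants of given dimensions.*

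**Proof.** A bound on the spectral radii gives (b). Conversely, suppose that $\mathcal P\subseteq\mathcal S_R$ contains a plant with $\rho(A)>R$. Choose $r$ with $R\le r<\rho(A)$ such that the circle $|z|=r$ contains no pole. Then (4) fails for $(A,\varepsilon B,C)$ when $\varepsilon$ is small. ∎

We turn to the dwell time. For $n=p=2$, $m=1$ and $C=I$, consider the modes
$$
P_1^\varepsilon:\ \begin{cases}x_1(k+1)=2x_1(k)+\varepsilon u(k)\\ x_2(k+1)=u(k)\end{cases}
\qquad
P_2^\varepsilon:\ \begin{cases}x_1(k+1)=u(k)\\ x_2(k+1)=2x_2(k)+\varepsilon u(k).\end{cases}
$$
Both have spectral radius $2$. For $0<\varepsilon\le1/12$, both have $h\ge s_2(\mathcal C)\ge2\varepsilon/\sqrt{1+5\varepsilon^2}\ge\varepsilon$. By Theorem 1, a single controller stabilizes all these pairs whenever the dwell time is at least $140+\log_2(1/\varepsilon)$. This order of growth is optimal.

**Theorem 4.** *Let $n=p=2$ and $m=1$, and let a controller have finite gain on at least one plant. There is $\Gamma\ge3$ with the following property. For every $0<\varepsilon\le1/(4\Gamma)$, there are an initial state and a switching signal on $\{P_1^\varepsilon,P_2^\varepsilon\}$, with dwell time at least*
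$$
\frac{\ln(1/(2\varepsilon\Gamma))}{\ln\Gamma},
$$
*for which the noise-free state is unbounded.*

**Proof.** Take $b,\gamma_0$ from Lemma 5, and put $\Gamma=1+2\gamma_0$ and $x(0)=(b+1,0)$. Let $M(k)=\max_{t\le k}\|x(t)\|_\infty$. Every input becomes a coordinate of the next state. Hence (10) gives $|u(k)|\le\Gamma M(k)$, and then $M(k+1)\le\Gamma M(k)$ in either mode.

We construct times $k_s$ at which a mode $i$ with $|x_i(k_s)|=M(k_s)$ is activated, starting from $k_0=0$ and $i=1$. Keep mode $i$ until the first time $k_{s+1}>k_s$ with
$$
|x_i(k_{s+1})|<2\varepsilon\Gamma M(k_{s+1}). \tag{12}
$$
Before that time,
$$
|x_i(k+1)|\ge2|x_i(k)|-\varepsilon\Gamma M(k)\ge\tfrac32|x_i(k)|.
$$
If (12) never occurs, the state is therefore unbounded.

Otherwise, (12) first becomes true in a step in which $|x_i|$ increases. So $M$ also increases in that step. Since $2\varepsilon\Gamma\le1/2$, the new maximum is attained by the other coordinate, and we activate the other mode. Finally, (12) and $|x_i(k_{s+1})|\ge M(k_s)$ give
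$$
\Gamma^{k_{s+1}-k_s}\ge\frac{M(k_{s+1})}{M(k_s)}>\frac1{2\varepsilon\Gamma}\ge2 .
$$
This proves both the bound on the dwell time and the divergence. The controller is deterministic, so the construction defines a fixed switching signal. ∎

## 6 Case studies

### 6.1 First-order plants

Let $n=m=p=1$, $C=1$ and $B\ne0$. For $r<|A|$, the supremum in (4) equals $|B|/(|A|-r)$. Hence $P\in\mathcal S_R$ if and only if $|A|\le R(1+|B|)$. A set of such plants admits a finite-gain controller exactly when
$$
\sup\frac{|A|}{1+|B|}<\infty .
$$
Thus $A=2$ with an arbitrary nonzero $B$ is feasible, whereas $B=1$ with an arbitrary $A$ is not. In particular, no modification of the scheme in [1] can stabilize all plants $x(k+1)=Ax(k)+u(k)$ and have finite gain on even one of them.

### 6.2 The role of zeros

For $t\ge1$, take minimal realizations of
$$
G_t(z)=\frac{t^2}{(z-t)^2},\qquad \tilde G_t(z)=\frac{tz}{(z-t)^2}.
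$$
The two families have the same unbounded poles, and comparable size on circles of radius $t/2$. The first lies in $\mathcal S_1$. For the second, the supremum on $|z|=R$ is $tR/(t-R)^2$, which tends to zero as $t\to\infty$. Only the first family admits a finite-gain controller.

### 6.3 A stabilizable mode

Controllability in Assumption 1 cannot be weakened to stabilizability. Let $P_0$ be the stable plant $x_1(k+1)=0$, $x_2(k+1)=u(k)$, with $C=I$. Suppose that a controller has finite gain on $P_0$.

A noise-free trajectory of $P_1^\varepsilon$ with $x_2(0)=0$ produces the same measurements as $P_0$ started at zero with $v=(x_1,0)$. Truncating $v$ after time $k$, we get from (2) that $|u(k)|\le b+\gamma\max_{t\le k}|x_1(t)|$. If $|x_1(0)|>b$ and $\varepsilon(1+\gamma)\le1/2$, then $|x_1|$ grows by a factor of at least $3/2$ in every step. So adding the single plant $P_0$ to $\mathcal S_2$ makes finite-gain control impossible.

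## 7 Conclusions

For minimal plants of known order, condition (4) is exactly the prior knowledge needed for deterministic online control with finite gain. When the strength of the actuators may be arbitrarily small, it reduces to a bound on the open-loop spectral radius. The same knowledge handles unobserved switching among finitely many modes, with a dwell time whose logarithmic dependence on the margin of minimality cannot be improved in order. With only the dimensions known, input-to-state stability under slow switching remains possible, at the cost of a logarithmic factor in the gain.

The gains in Theorems 1 and 2 depend on the modes and can be very large; we have not optimized them. An efficient controller for the whole set $\mathcal S_R$ remains to be found. So does an exact criterion for sets that contain nonminimal plants, where Section 6.3 shows that a further obstruction appears.

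## Appendix

*Proof of Lemma 1*

Let $X$ collect the noise-free states at times $0,\dots,N-n$ produced by the same $x(0)$ and $u$. By [2, Cor. 2], if $(A,B)$ is controllable and $u$ is persistently exciting of order $2n+1$, then $\begin{bmatrix}X\\U\end{bmatrix}$ has full row rank. The admissible pairs $(x(0),u)$ form a compact set. Hence $X\Pi$ has a uniformly bounded right inverse.

Let $\mathcal O_+$ be the observability matrix with $n+1$ block rows. Then $Y\Pi=\mathcal O_+X\Pi+O(\omega)$, so
$$
\|(I-VV^\top)Y\Pi\|=s_{n+1}(Y\Pi)=O(\omega).
$$
Multiplying by the right inverse gives $VS=\mathcal O_++O(\omega)$, where $S=V^\top\mathcal O_+$. For small $\omega$, the matrix $S$ is invertible and $V_\uparrow$ has full column rank. Therefore
$$
\hat CS=C+O(\omega),\qquad S^{-1}\hat AS=(V_\uparrow S)^\dagger V_\downarrow S=A+O(\omega).
$$

In these coordinates, the least-squares problem is an $O(\omega)$ perturbation of the exact one, which $(x(0),B)$ solves with zero residual. The exact regressor is injective. Indeed, suppose that a pair $(x',B')$ produces zero output. Observability makes its state zero on $[0,N-n]$. Then $x'=0$, and $B'u(k)=0$ for $k<N-n$. These inputs span $\mathbb R^m$, so $B'=0$.

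By compactness, the regressor has a uniformly bounded left inverse. The fitted initial state and input matrix thus have error $O(\omega)$, and so does $\hat x$. ∎

*Proof of Lemma 2*

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, and let $\rho=\rho(A)$. By Newton's interpolation formula, the remainder of $z^t$ modulo the characteristic polynomial is
$$
\sum_{i=0}^{n-1}c_iz^i=\sum_{i=0}^{\min\{t,n-1\}}q_i\prod_{l=1}^i(z-\lambda_l).
$$
Here $q_i$ is the sum of all $\binom ti$ monomials of degree $t-i$ in $\lambda_1,\dots,\lambda_{i+1}$. Hence
$$
\sum_i|c_i|\le\sum_i\binom ti\rho^{t-i}(1+\rho)^i\le(1+2\rho)^t .
$$
By the Cayley–Hamilton theorem, the stacked vector $(c_0u,\dots,c_{n-1}u)$ is a preimage of $A^tBu$ under $\mathcal C$. The vector $\mathcal C^\dagger A^tBu$ is the preimage of least norm. ∎

*Proof of Lemma 3*

The input first grows at a rate $r$ that outruns the free response. Its growth then slows through at most $n+1$ rates, and it stops. Condition (4) lets the level keep pace with the input at every rate. In this proof, $c$ denotes positive constants that depend only on $n,m,p,R$ and $e$.

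Write $\rho=\rho(A)$, $j=j(P)$ and $\chi(z)=\det(zI-A)=\sum_{l=0}^na_lz^{n-l}$. Define $B_1=B$ and $B_{l+1}=AB_l+a_lB$. Then $B_{n+1}=0$ and $\chi(z)G(z)=\sum_{l=1}^nCB_lz^{n-l}$.

Let $(u^\circ,x^\circ)$ be a trajectory from $x$, and let $\zeta(k)\in\mathbb R^m$ vanish for $k<n$. Substitution shows that
$$
u(k)=u^\circ(k)+\sum_{l=0}^na_l\zeta(k-l),\qquad x(k)=x^\circ(k)+\sum_{l=1}^nB_l\zeta(k-l) \tag{13}
$$
is also a trajectory from $x$. It satisfies
$$
\begin{bmatrix}y(k)\\u(k-1)\end{bmatrix}=\begin{bmatrix}Cx^\circ(k)\\u^\circ(k-1)\end{bmatrix}+\sum_{l=1}^{n+1}F_l\,\zeta(k-l),\qquad F_l:=\begin{bmatrix}CB_l\\a_{l-1}I_m\end{bmatrix}. \tag{14}
$$

Choose $\delta\in(0,1]$ so that changing each of $e(2n),\dots,e(N-1)$ by at most $2\delta$ leaves $\mu\ge\theta/2$. Choose $L\ge6$ with $(1+1/L)^n-1\le\delta/2$. Put
$$
r:=L\max\Big\{1,\ \rho,\ \max_{1\le l\le n}\|CB_l\|^{1/l}\Big\}.
$$
Since $|a_l|\le\binom nl\rho^l$, we have
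$$
\sum_{l=1}^n|a_l|r^{-l}\le\frac\delta2,\qquad\sum_{l=1}^n\|CB_l\|r^{-l}\le1. \tag{15}
$$

*Step 1: a coefficient form of (4).* Define
$$
\alpha(s)=\max_{0\le l\le n}|a_l|s^{-l},\qquad\beta(s)=\max_{1\le l\le n+1}\|F_l\|s^{-l}.
$$
We show that
$$
\alpha(s)\le c\,\beta(s)\qquad\text{for }1\le s\le r. \tag{16}
$$
The lower block of $F_l$ gives $\alpha(s)\le s\beta(s)$. This settles the case $s\le2LR$.

Otherwise put $s'=s/L>2R$. Changing the argument by a factor of at most $2L$ changes $\alpha/\beta$ by a factor of at most $(2L)^{n+1}$. So it suffices to bound this ratio at one point between $s'/2$ and $s'$.

If $s'>\rho$, the definition of $r$ gives $s'\le\|CB_l\|^{1/l}$ for some $l$. Then $\beta(s')\ge1$, while $\alpha(s')\le2^n$.

If $s'\le\rho$, divide the segment from $s'/2$ to $s'$ into $n+1$ equal parts. One part has no eigenvalue modulus in its interior. Its midpoint $s''$ satisfies $R<s''<\rho$, and $\big||\lambda|-s''\big|\ge s''/(4n+4)$ for every eigenvalue $\lambda$. On $|z|=s''$ we then have
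$$
|\chi(z)|\ge\prod_\lambda\frac{s''+|\lambda|}{8n+9}\ge\frac{(s'')^n\alpha(s'')}{(8n+9)^n},\qquad\|\chi(z)G(z)\|\le n(s'')^n\beta(s'').
$$
Condition (4) gives $\alpha(s'')\le nR(8n+9)^n\beta(s'')$. This proves (16).

*Step 2: the size of $\zeta$.* As a function of $\ln s$, the function $\ln\beta$ is a maximum of at most $n+1$ affine functions. So there are rates
$$
r=r_0>r_1>\dots>r_q=1,\qquad1\le q\le n+1,
$$
such that a single index $l_i$ attains the maximum in $\beta$ at both $r_{i-1}$ and $r_i$.

We define an envelope $\pi_k$. Set $\pi_k=0$ for $k<n$, and $\pi_k=r^{k-2n}$ for $n\le k\le jN$. After time $jN$, multiply by $r_1$ at each of $n+1$ steps, then by $r_2$ at each of $n+1$ steps, and so on. This ends at $k_e=jN+q(n+1)$. Set $\pi_k=0$ for $k>k_e$. Put
$$
U_k=\max_{0\le l\le n}|a_l|\pi_{k-l},\qquad Y_k=\max_{1\le l\le n+1}\|F_l\|\pi_{k-l}.
$$
We claim that
$$
U_k\le1\ \ (k\le2n),\qquad U_k\le cY_k\ \ (2n<k\le k_e),\qquad U_k\le U_{k_e}\ \ (k>k_e). \tag{17}
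$$
The first bound follows from (15). The third holds because $\pi$ takes its maximal value throughout $[k_e-n-1,k_e]$.

For the second, observe that the window $[k-n-1,k]$ involves at most two consecutive rates. So there are $i\in[1,q]$ and $t\in[0,n+1]$ with
$$
\pi_{k-l}=\pi_{k-t}\min_{s\in\{r_{i-1},r_i\}}s^{t-l}\qquad(0\le l\le n+1).
$$
For $k\le jN$, take $i=1$ and $t=0$. Otherwise, let $k-t$ be the last change of rate before $k$. With minima over the same two rates, (16) gives
$$
U_k\le\pi_{k-t}\min_ss^t\alpha(s)\le c\,\pi_{k-t}\min_ss^t\beta(s)=c\,\|F_{l_i}\|\pi_{k-l_i}\le cY_k .
$$

*Step 3: removing the initial state.* By scaling, assume that
$$
\max\{\ell,\|Cx\|,\dots,\|CA^nx\|\}=1. \tag{18}
$$
Let $u^\circ$ vanish outside $[jN,jN+n-1]$. On that interval, let it be the least-norm input that steers $A^{jN}x$ to zero.

The vector $\mathcal C^\dagger x$ is orthogonal to $\ker\mathcal C=\ker\mathcal O\mathcal C$. Hence $\|\mathcal C^\dagger x\|\le\|\mathcal Ox\|/h(P)\le\sqrt n/h(P)$. Put $\bar\rho=1+2\rho$. Writing $x=\mathcal C\mathcal C^\dagger x$ and using Lemma 2, we get
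$$
\|\mathcal C^\dagger A^{jN+n}x\|\le\frac{n\,\bar\rho^{\,jN+2n}}{h(P)}\le(2\bar\rho)^{jN-2n}\le\pi_{jN}.
$$
The second inequality follows from (5), and the third from $r\ge2\bar\rho$. Since $a_0=1$ and $\pi$ is nondecreasing up to $k_e$, we conclude that $\|u^\circ(k)\|\le U_k$ for all $k$.

*Step 4: avoiding cancellations.* There is $c_0\in(0,1]$, depending only on the dimensions, with the following property. For any $n+1$ pairs $f_i\in\mathbb R^{p+m}$, $T_i\in\mathbb R^{(p+m)\times m}$, some $\varepsilon$ in the unit ball satisfies
$$
\|f_i+T_i\varepsilon\|\ge c_0\max\{\|f_i\|,\|T_i\|\}\qquad\text{for all }i. \tag{19}
$$
To see this, discard the zero pairs and normalize each remaining maximum to $1$. The quantity $\max_\varepsilon\min_i\|f_i+T_i\varepsilon\|$ is continuous on this compact set of data. It is positive because finitely many proper affine subspaces cannot cover a ball.

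Set $\zeta(k)=\pi_k(e(k)+\delta\varepsilon(k))$. Start with all $\varepsilon(k)=0$, and then choose them in the unit ball in order of time. Each $\varepsilon(t)$ affects the vector (14) only at the $n+1$ times $t+1,\dots,t+n+1$. Choose it by (19), taking as $f_i$ the current values of these vectors and as $T_i$ the matrices $\delta\pi_tF_i$.

Fix $k$. One of these choices makes the norm of (14) at least $c_0\delta Y_k$. Each of the at most $n$ later choices that affect it multiplies this lower bound by $c_0$. The final norm is therefore at least $c_0^{n+1}\delta Y_k$. It is also at most $2\ell(k)$, so
$$
Y_k\le c\,\ell(k). \tag{20}
$$

*Step 5: the plan conditions.* By (13) and Step 3, $\|u(k)\|\le(2n+3)U_k$. The input vanishes for $k<n$, so (18) gives $\ell(n)=1$. Now (17), (20) and the monotonicity of the level give (P1) with a constant $c$.

Since $N\ge(n+1)(n+2)$, we have $(j+1)N-n>k_e$. Both terms of the state in (13) thus vanish at time $(j+1)N$. This is (P3).

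It remains to check (P2). The Cayley–Hamilton theorem, (15) and (18) give $\|CA^kx\|\le r^k$ by induction. Also $\|\zeta(k)\|\le2r^k$. By (13) and (15), it follows that $\ell(k)\le3r^k$ for $k\le jN$. For $2n\le k<jN$, the same two relations give
$$
u(k)=r^{k-2n}\tilde e(k),\qquad\|\tilde e(k)-e(k)\|\le2\delta .
$$
Let $i<j$, and consider the samples on $[iN+2n,iN+N-1]$. Their input Hankel matrix is $r^{iN}D_1H_{2n+1}(\tilde e)D_2$, where $D_1$ and $D_2$ are diagonal with entries at least $1$. Its smallest singular value is therefore at least $\theta r^{iN}/2$. Its columns are among those of the Hankel matrix of the whole block. So (P2) holds with the constant $6/\theta$.

Taking for $\bar\kappa$ the largest of $1$, $6/\theta$ and the constant in (P1) completes the proof. ∎

*Proof of Lemma 4*

The plan has bounded length, so (P1) bounds all its signals by a constant depending on $P$ and $K$. Apply the same input to $P''$ from $x''$. The final state is $O(\eta)$. For small $\eta_0$, the controllability matrix of $P''$ has a uniformly bounded right inverse. An $O(\eta)$ change of the last $n$ inputs therefore restores (P3), and it leaves the first $j$ input blocks unchanged.

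All inputs, outputs and levels differ from the original ones by $O(\eta)$. The new levels are at least $1/2$, and each of the first $j$ blocks has $\mu\ge1/K$. Increasing $\kappa$ by $O(\eta)$ thus restores (P1) and (P2). ∎

*Proof of Lemma 5*

Let the controller have finite gain on $(A_0,B_0,C_0)$. Fix measurements $y(0),\dots,y(k)$, and let $u(0),\dots,u(k)$ be the controller's responses. Start that plant at zero. Take $w(i)=-B_0u(i)$ for $i<k$ and $v(i)=y(i)$ for $i\le k$, with zero noise otherwise. The state stays at zero up to time $k$, so the controller receives exactly the given measurements. Now (2) gives (10) with $\gamma_0=\max\{1,\gamma(1+\|B_0\|)\}$. ∎
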